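# Convergence of the Cone Algorithm: A Proof by an Inscribed Ball

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wan's cone algorithm uses perceptron corrections to find a circular cone of prescribed angle around a finite set of vectors. Its convergence theorem says that, beyond an explicit number of corrections, every correction turns the current axis closer to the axis of the smallest such cone. We give a short geometric proof with the same hypotheses and the same threshold. One inner-product estimate places the corrected axis inside a ball, and every point inside that ball has a better direction than the old axis. There is no division into cases, and the length of the corrected axis never has to be estimated. The same estimate shows that the algorithm stops.**

***Index Terms*—Cone algorithm, perceptron, covering cones, monotone convergence, finite termination.**

## I. INTRODUCTION

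Let $Y$ be a finite nonempty subset of $R^n$. It is called *linearly contained* if some vector has a positive inner product with each of its members. As in [8], $\langle \mathbf{x},\mathbf{y}\rangle$ denotes the *angle* between two nonzero vectors, and $\mathbf{x}^T\mathbf{y}$ their inner product. For $\mathbf{w}\neq\mathbf{0}$ and $0^\circ\le\theta\le 90^\circ$, the cone $C(\mathbf{w},\theta)$ consists of the origin and all $\mathbf{x}$ with $\langle\mathbf{w},\mathbf{x}\rangle\le\theta$. It is a *covering cone* if it contains $Y$. We write $C(\mathbf{w}_s,\theta_s)$ for the covering cone of least angle.

The perceptron algorithm repeatedly adds to its current vector a member of $Y$ lying at least $90^\circ$ away from it. There are two classical proofs that it stops when $Y$ is linearly contained. Novikoff's [5] compares the length of the vector with its projection on a solution, which grows at least linearly. Ridgway's, presented in [2] and recently extended by Bauschke and Tung [1], shows that each correction reduces the distance to a large fixed multiple of a solution; see also [4].

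Wan [8] replaced $90^\circ$ by any angle $\theta\in(\theta_s,90^\circ]$ and proved that the angle to $\mathbf{w}_s$ eventually decreases at every correction. When the members of $Y$ have equal lengths, this algorithm is the perceptron with a fixed normalized margin. That procedure was shown to stop by Tsampouka and Shawe-Taylor [7] and by Blum [3]. Panagiotakopoulos and Tsampouka [6] bounded its number of corrections in closed form.

This note gives a simpler proof of Wan's theorem. Like Wan, we use Novikoff's projection bound and a distance comparison of Ridgway's kind. Our contribution is the point from which the distance is measured. It is chosen so that a decrease in distance forces a decrease in angle.

## II. THE INSCRIBED BALL

*The cone algorithm* [8]: Fix $0^\circ<\theta\le 90^\circ$ and any $\mathbf{w}_0\in R^n$. For as long as possible, choose $\mathbf{y}\in Y$ and make the correction

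$$\mathbf{w}_{k+1}=\mathbf{w}_k+\mathbf{y},\qquad\text{where }\ \mathbf{w}_k^T\mathbf{y}\le\|\mathbf{w}_k\|\,\|\mathbf{y}\|\cos\theta. \tag{1}$$

For $\mathbf{w}_k\ne\mathbf{0}$ the condition means $\langle\mathbf{w}_k,\mathbf{y}\rangle\ge\theta$. The index $k\ge0$ counts corrections, and any eligible $\mathbf{y}$ may be chosen. Put $\mathbf{u}=\mathbf{w}_s/\|\mathbf{w}_s\|$ and

$$\alpha=\cos\theta_s-\cos\theta,\qquad \beta=\min_{\mathbf{y}\in Y}\|\mathbf{y}\|,\qquad \gamma=\max_{\mathbf{y}\in Y}\|\mathbf{y}\|,\qquad \lambda=\mathbf{u}^T\mathbf{w}_0 .$$

The following is Theorem 3 of [8], together with the value of $K_0$ obtained in its proof.

*Theorem 1 (Wan):* Suppose that $Y$ is linearly contained and $\theta_s<\theta$. Then every correction (1) with

$$k>K_0=\left\lceil\frac{\gamma-2\alpha\lambda}{2\alpha\beta\cos\theta_s}\right\rceil \tag{2}$$

satisfies $\langle\mathbf{w}_{k+1},\mathbf{w}_s\rangle<\langle\mathbf{w}_k,\mathbf{w}_s\rangle$.

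*Proof:* Given in the Appendix.

To picture the argument, draw the cone with axis $\mathbf{w}_s$ whose surface passes through $\mathbf{w}_k$. Its interior consists of the vectors with a better direction than $\mathbf{w}_k$. Inscribe in this cone the ball that touches it at $\mathbf{w}_k$. The proof checks that the step $\mathbf{y}$ lands inside the ball.

The statement of Theorem 1 leaves open whether the corrections come to an end. Its proof settles this too.

*Theorem 2:* Under the same hypotheses, the algorithm makes finitely many corrections, and its last vector is the axis of a covering cone of angle $\theta$.

*Proof:* Given in the Appendix.

We now compare the argument with earlier ones and note what else it covers.

### A. The Inscribed Ball Versus the Original Proof

After rescaling, equations (15)–(21) of [8] show that $\mathbf{w}_{k+1}$ is nearer than $\mathbf{w}_k$ to the point $\|\mathbf{w}_k\|\mathbf{u}$. The ball through $\mathbf{w}_k$ with that center protrudes from the cone just described, so this does not yet compare the angles. The proof in [8] therefore branches. If the correction lengthens the axis, a second norm expansion is made in terms of the relative change of length. If it does not, a separate argument is used.

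We slide the center out along $\mathbf{u}$ until the ball is tangent to the cone. Since $\mathbf{u}^T\mathbf{y}>0$, this only improves the distance estimate, and both branches disappear.

### B. The Inscribed Ball Versus Other Perceptron Proofs

As we recall it, [7] also obtains an eventual decrease of the angle, for the fixed-margin rule, by expanding the difference of two successive squared cosines and bounding its terms. The proof in [6, Theorem 1] bounds $\|\mathbf{w}_{k+1}\|-\|\mathbf{w}_k\|$ by a square-root inequality and sums over $k$. Both approaches, like Wan's, must keep track of the length of the corrected axis, which the inscribed ball makes unnecessary. Ridgway's argument also avoids that length, but its center is fixed and it compares distances rather than angles.

A termination proof would give Theorem 1 vacuously if $K_0$ were allowed to exceed the length of the run. It does not give the threshold (2). For example, take $Y=\{(1,0)\}$, $\theta=60^\circ$ and $\mathbf{w}_0=(0,L)$ with $L>0$. Then $K_0=1$ for every $L$, whereas $\mathbf{w}_k=(k,L)$ is corrected whenever $k\le L/\sqrt3$.

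### C. Other Cones and Other Increments

The minimality of $\theta_s$ is never used. Theorem 1 thus holds for the axis of any covering cone of angle less than $\theta$, with the constants computed from that cone.

Moreover, the comparison of angles uses only that $\mathbf{u}^T\mathbf{w}_k>0$ and that the step, taken in an eligible direction, is shorter than $2\alpha\|\mathbf{w}_k\|$. It therefore applies to the weighted correction $\mathbf{w}_k+\rho_k\mathbf{y}$ proposed in [8, (9)] whenever $\mathbf{u}^T\mathbf{w}_k>0$ and $0<\rho_k\|\mathbf{y}\|<2\alpha\|\mathbf{w}_k\|$.

## III. CONCLUSION

Beyond Wan's threshold, each correction of the cone algorithm enters a ball inscribed in the cone of better directions. This fact yields both the convergence theorem of [8] and finite termination.

The method is not designed to count corrections efficiently, since the termination proof rests on a harmonic series. For vectors of equal length and $\mathbf{w}_0=\mathbf{0}$, a good explicit count is available in [6].

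## APPENDIX

Throughout, $\varphi_k=\langle\mathbf{w}_k,\mathbf{w}_s\rangle$.

*Theorem 1:* If $Y$ is linearly contained and $\theta_s<\theta$, then $\varphi_{k+1}<\varphi_k$ for every correction with $k>K_0$.

*Proof:* The numbers $\alpha$, $\beta$ and $\cos\theta_s$ are positive, because $\theta_s<\theta\le90^\circ$ and $\mathbf{0}\notin Y$. Each $\mathbf{y}\in Y$ satisfies $\mathbf{u}^T\mathbf{y}\ge\|\mathbf{y}\|\cos\theta_s$. Hence, for every $k>K_0$,

$$\|\mathbf{w}_k\|\ \ge\ \mathbf{u}^T\mathbf{w}_k\ \ge\ \lambda+k\beta\cos\theta_s\ >\ \frac{\gamma}{2\alpha}. \tag{3}$$

Fix a correction $\mathbf{w}_{k+1}=\mathbf{w}_k+\mathbf{y}$ with $k>K_0$. By (3), both $\varphi_k$ and $\varphi_{k+1}$ are defined and less than $90^\circ$. The center of the inscribed ball is

$$\mathbf{z}=\frac{\|\mathbf{w}_k\|}{\cos\varphi_k}\,\mathbf{u},$$

the point of the axis for which $\mathbf{z}-\mathbf{w}_k$ is perpendicular to $\mathbf{w}_k$. Since $\|\mathbf{z}\|\ge\|\mathbf{w}_k\|$, (1) and (3) give

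$$2(\mathbf{z}-\mathbf{w}_k)^T\mathbf{y}\ \ge\ 2\|\mathbf{w}_k\|\,\|\mathbf{y}\|(\cos\theta_s-\cos\theta)\ >\ \|\mathbf{y}\|^2. \tag{4}$$

The inequality between the outer terms says exactly that $\|\mathbf{z}-\mathbf{w}_k-\mathbf{y}\|^2<\|\mathbf{z}-\mathbf{w}_k\|^2$. The distance from $\mathbf{z}$ to the line spanned by $\mathbf{w}_{k+1}$ is $\|\mathbf{z}\|\sin\varphi_{k+1}$, so

$$\|\mathbf{z}\|\sin\varphi_{k+1}\ \le\ \|\mathbf{z}-\mathbf{w}_{k+1}\|\ <\ \|\mathbf{z}-\mathbf{w}_k\|\ =\ \|\mathbf{z}\|\sin\varphi_k. \tag{5}$$

Therefore $\varphi_{k+1}<\varphi_k$. □

*Theorem 2:* If $Y$ is linearly contained and $\theta_s<\theta$, then the algorithm stops at the axis of a covering cone of angle $\theta$.

*Proof:* Suppose that it never stops. By (3), there is an index $K>\max(K_0,0)$ such that $\alpha\|\mathbf{w}_k\|\ge\gamma$ for all $k\ge K$. For these $k$, (4) and (5) give

$$\|\mathbf{z}\|^2(\sin^2\varphi_k-\sin^2\varphi_{k+1})\ \ge\ 2(\mathbf{z}-\mathbf{w}_k)^T\mathbf{y}-\|\mathbf{y}\|^2\ \ge\ \|\mathbf{y}\|\,(2\alpha\|\mathbf{w}_k\|-\gamma)\ \ge\ \alpha\beta\|\mathbf{w}_k\|.$$

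Divide by $\|\mathbf{z}\|^2=\|\mathbf{w}_k\|^2/\cos^2\varphi_k$. Theorem 1 gives $\cos\varphi_k\ge\cos\varphi_K>0$, and (1) gives $\|\mathbf{w}_k\|\le\|\mathbf{w}_0\|+k\gamma$. Thus

$$\sin^2\varphi_k-\sin^2\varphi_{k+1}\ \ge\ \frac{\alpha\beta\cos^2\varphi_K}{\|\mathbf{w}_0\|+k\gamma},\qquad k\ge K. \tag{6}$$

The left sides sum to at most $1$, while the sum of the right sides diverges. This contradiction shows that the algorithm stops, at some vector $\mathbf{w}$. No member of $Y$ then meets the condition in (1), so $\mathbf{w}\neq\mathbf{0}$ and $\langle\mathbf{w},\mathbf{y}\rangle<\theta$ for all $\mathbf{y}\in Y$. □

## REFERENCES

[1] H. H. Bauschke and T. T. Tung, "Finite convergence of a generalized perceptron algorithm," arXiv:2604.22265, 2026.

[2] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, pp. 229–235, 1970.

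[3] A. Blum, lecture notes on machine learning theory, Carnegie Mellon University, as cited in [6].

[4] R. O. Duda and P. E. Hart, *Pattern Classification and Scene Analysis*. New York: Wiley, 1973.

[5] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, vol. 12, 1962, pp. 615–622.

[6] C. Panagiotakopoulos and P. Tsampouka, "The perceptron with dynamic margin," arXiv:1105.6041, 2011.

[7] P. Tsampouka and J. Shawe-Taylor, "Analysis of generic perceptron-like large margin classifiers," in *Machine Learning: ECML 2005*. Berlin: Springer, 2005, pp. 750–758.

[8] S. J. Wan, "Cone algorithm: An extension of the perceptron algorithm," *IEEE Trans. Syst., Man, Cybern.*, vol. 24, no. 10, 1994.
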